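# Model-Based Reinforcement Learning When the Models Are Right Only About Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-based reinforcement learning (RL) with a model class $\mathcal P$ that need not contain anything close to the true transition kernel. We assume only that, for each policy, some model in $\mathcal P$ has the right action values. That model may change with the policy. The assumption covers linear mixture MDPs, properly value-equivalent models, and MDPs in which all action-value functions are linear.

We show that this suffices for efficient learning with a generative model. For a linear mixture class of dimension $d$ and horizon $H$, an $\varepsilon$-optimal policy is found with $\tilde O(d^2H^8/\varepsilon^2)$ samples, for any number of states and actions. The dependence on $d$ and $\varepsilon$ is optimal up to logarithms, even among algorithms that assume the true kernel lies in $\mathcal P$. For general classes, the bound is polynomial in the Eluder dimension and metric entropy of the one-step predictions. In contrast, a learner that acts online, or can reset only to states it has seen, needs $2^{\Omega(\min\{d,H\})}$ samples.

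## 1 Introduction

Environments are usually far more complicated than the models an agent can represent, and much of that complexity has no bearing on reward. This is the motivation for value-targeted regression (VTR), which Ayoub et al. (2020) introduced together with the algorithm UCRL-VTR. VTR judges a model by how well it predicts values. The same idea drives MuZero (Schrittwieser et al., 2020) and the value equivalence principle (Grimm et al., 2020, 2021).

The first advantage that Ayoub et al. list for VTR is that it can ignore irrelevant parts of the dynamics. Their theorem nevertheless assumes that the true kernel belongs to the model class. At a minimum, its proof needs one fixed model that correctly predicts every target the algorithm might construct, including the value functions of wrong models. This leaves the following question:

> *Can a model class be used efficiently if it is right about values and nothing else?*

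We take this to mean that each policy has some model under which its action values are correct. The answer then depends on how the learner can access the environment.

*(i)* With a generative model the answer is yes. For linear mixtures, the weaker assumption costs only logarithmic factors in $d$ and $\varepsilon$, and polynomial factors in $H$.

*(ii)* With online or local access the answer is no. This holds with two actions, and even when a single model is right about all policies.

The usual arguments do not give *(i)*. Regression on one-step targets is biased, since a model that is right about the true values may be wrong about the expectation of an estimate. Fitting returns one stage at a time can multiply the error by $\sqrt d$ per stage. Treating the models' value functions as a generic class also fails: they are polynomials of degree up to $H-1$ in the parameter, and their Eluder dimension can be exponential.

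Our algorithm uses the one-step predictions of VTR to decide *where to measure*, and Monte Carlo returns to decide *which models to keep*. Take any guess of the value function, and an optimal design for the regression problem that has this guess as its target. If the guess is wrong anywhere, then it is detectably wrong either on the design or one step later under the good model. The good model is unknown, so we learn where to take that step while we test. For linear mixtures this adds to the statistical cost instead of multiplying it, which gives the optimal $d^2$.

Section 2 states the problem, Section 3 the algorithm, and Section 4 the results. Section 5 discusses earlier work and Section 6 concludes. The proofs are in the appendices.

## 2 Problem Formulation

An episodic MDP consists of finite sets $\mathcal S$ and $\mathcal A$, a horizon $H$, an initial state $s_\circ$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$, and an unknown kernel $P^\star$. A kernel assigns a distribution $P(\cdot|x)$ on $\mathcal S$ to each $x=(h,s,a)\in[H]\times\mathcal S\times\mathcal A$. Policies are deterministic and may depend on the stage.

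We write $Q^\pi_P$ for the action values of $\pi$ under $P$, and omit the subscript when $P=P^\star$. A policy is *$\varepsilon$-optimal* if $V^\pi_1(s_\circ)\ge V_1^*(s_\circ)-\varepsilon$.

A *call* at $x$ returns an independent draw from $P^\star(\cdot|x)$. A *generative model* allows calls at every $x$. *Local access* allows calls only at $s_\circ$ and at states returned by earlier calls. Online interaction is a special case of local access.

**Assumption 1 (Policy-wise value equivalence).** The learner knows a class $\mathcal P$ of probability kernels such that, for every policy $\pi$, some $P\in\mathcal P$ satisfies $\|Q_P^\pi-Q^\pi\|_\infty\le\zeta$.

**Definition 1 (Linear mixture class).** $\mathcal P$ is a linear mixture class of dimension $d$ if it lies in the linear span of $d$ known signed kernels.

No bound on the norm of the coefficients is needed. Assumption 1 holds with $\zeta=0$ in each of the following cases.

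1. *A correct model:* $P^\star\in\mathcal P$.
2. *Proper value equivalence* (Grimm et al., 2021): one $P\in\mathcal P$ has $Q_P^\pi=Q^\pi$ for all $\pi$.
3. *Linear action values:* $Q_h^\pi(s,a)=\langle\phi(s,a),w_h^\pi\rangle$ for every $\pi$, with known $\phi(s,a)\in\mathbb R^k$.

For the third case, add two absorbing states, *good* and *bad*, with rewards 1 and 0. At stage $h<H$, let the model $P_w$ move from an original pair $(s,a)$ to *good* with probability $(\langle\phi(s,a),w_h\rangle-r(s,a))/(H-h)$, and to *bad* otherwise. The valid kernels of this form are a linear mixture class of dimension at most $kH$, and $P_{w^\pi}$ has the right values for $\pi$. Here the good model changes with the policy and looks nothing like $P^\star$.

## 3 Policy Evaluation with Value-Targeted Designs

The core of the method evaluates a set $\Pi$ of policies that share a good model. Under Assumption 1 we take $\Pi$ to be a single policy.

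A *point* is a tuple $z=(\pi,h,s,a)$ with $\pi\in\Pi$, or the terminal point $\bot$. All functions on points vanish at $\bot$. A kernel $P$ moves $z$ to $(\pi,h+1,s',\pi_{h+1}(s'))$ with $s'\sim P(\cdot|h,s,a)$, or to $\bot$ if $h=H$. We write $P(\cdot|z)$ for this law, $(Pm)(z)$ for the mean of $m$ under it, and $\langle\nu,m\rangle$ for the integral of $m$ against a measure $\nu$. Set
$$\bar r=r/H,\qquad f_P(z)=Q^\pi_{P,h}(s,a)/H,\qquad f=f_{P^\star}.$$
Then $f_P=\bar r+Pf_P$. A *rollout* from $z$ uses at most $H$ calls and yields a number in $[0,1]$ with mean $f(z)$.

### 3.1 Choosing Where to Measure

For a guess $m$ with values in $[0,1]$, the *residual* of a model is
$$e_{P,m}=\bar r+Pm-m .$$
Up to a known offset, this is the prediction that VTR makes for the target $m$.

Fix a resolution $\eta\in(0,1/4]$. Distributions $(\nu_P)$ on points form a *design for $m$ with constant $D\ge1$* if
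$$\|f_P-m\|_\infty^2\le D\big(\eta^2+\langle\nu_P,(f_P-m)^2\rangle\big)\qquad\text{for all }P\in\mathcal P. \tag{1}$$

For a linear mixture class, take a G-optimal design $\mu$ for the span of the residuals, and let
$$\nu_P=\tfrac12(\mu+\mu P). \tag{2}$$
Thus we draw a point from $\mu$ and, with probability one half, take one step in the model $P$. For a general class, Appendix A.1 constructs a design that does not depend on $P$.

### 3.2 Testing the Median

Let $P_1,\dots,P_N\in\mathcal P$ cover $\mathcal P$ to within $\eta/(2H)$ in the norm $\|P\|=\max_x\|P(\cdot|x)\|_1$, and let $\mathcal K$ be their convex hull. Put $d_0=d$ when using (2), and $d_0=0$ when using the general design. Set
$$n=\big\lceil 3(1+\log_2N+d_0)/\eta^2\big\rceil,\qquad \iota=\log(16n).$$

**Algorithm 1 (one run).** Start with $I=[N]$ and with $w_1$ uniform on $\mathcal K$, relative to its affine hull. For $t=1,\dots,n$:

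1. Let $m_t$ be a pointwise median of $(f_{P_i})_{i\in I}$, and let $(\nu_{t,P})$ be its design.
2. Let $\bar P_t$ be the mean of $w_t$. Draw $y_t\sim\nu_{t,\bar P_t}$.
3. Draw $U_t$ uniformly from $[0,1]$ and set $\rho_t=\max\{\sqrt{U_t}/2,\,2\eta\}$. Let $g_t$ be the average of $\lceil2\iota/\rho_t^2\rceil$ rollouts from $y_t$.
4. Set $b_t=\mathbb I\{|m_t(y_t)-g_t|>\rho_t\}$ and update
$$w_{t+1}(dP)\propto e^{b_tX_t(P)/2}\,w_t(dP),\qquad X_t(P)=\frac{\nu_{t,P}(y_t)}{\nu_{t,\bar P_t}(y_t)} .$$
5. Remove from $I$ every $i$ with $|f_{P_i}(y_t)-g_t|>\rho_t$. If $I$ is empty, stop and return $0$.

Return $\frac1n\sum_{t=1}^n m_t$.

We call a round with $b_t=1$ an *alarm*. Because the precision in Step 3 is random, an error of size $u$ raises an alarm with probability at least about $u^2$, at polylogarithmic expected cost. Each alarm removes at least half of the remaining models. Step 4 moves the sampler towards models under which the alarms were likely. With the general design, $X_t\equiv1$ and the weights play no role.

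The *evaluation routine* with confidence $\delta\le1/2$ makes $\lceil15\log(1/\delta)\rceil$ independent runs and returns their pointwise median. A run is abandoned, and returns $0$, if it would use more than $16nc$ rollouts, where
$$c=1+8\iota\big(1+\log(1/(16\eta^2))\big).$$

### 3.3 Policy Improvement and Implementation

**Algorithm 2.** Start from any policy $\pi$. For $h=H,\dots,1$, run the evaluation routine on $\Pi=\{\pi\}$ with confidence $\delta/H$, and make $\pi_h$ greedy for the resulting estimate at stage $h$. Return $\pi$.

Algorithm 1 enumerates a cover, so its running time is exponential in $d$. This can be avoided at the price of more samples.

**Proposition 1.** Let Assumption 1 hold with $\zeta=0$ for a linear mixture class. With a generative model, an $\varepsilon$-optimal policy can be found with probability $1-\delta$ using $\mathrm{poly}(d,H,1/\varepsilon,\log(1/\delta))$ calls. The computation consists of arithmetic operations, linear programs and convex quadratic programs, whose number and size are polynomial in these quantities, $|\mathcal S|$ and $|\mathcal A|$.

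## 4 Theoretical Analysis

Let $\mathcal F$ be the class of one-step predictions
$$(x,v)\mapsto\langle P(\cdot|x),v\rangle,\qquad P\in\mathcal P,$$
where $v$ ranges over all functions $\mathcal S\to[-1,1]$. This is the class used by Ayoub et al. (2020), with the targets enlarged from optimal value functions to all bounded functions. Its supremum norm equals the kernel norm of Section 3.2. Write $\mathcal N(\mathcal F,\alpha)$ for its covering number, with centers in $\mathcal F$.

**Definition 2 (Eluder dimension; Russo and Van Roy, 2013).** An input is $\sigma$-independent of a sequence if two members of $\mathcal F$ have Euclidean distance at most $\sigma$ on the sequence and differ by more than $\sigma$ at that input. The Eluder dimension $\dim_{\mathcal E}(\mathcal F,\eta)$ is the greatest length of a sequence in which, for some $\sigma\ge\eta$, every input is $\sigma$-independent of its predecessors.

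Below, $C$ denotes a universal constant. The notation $\tilde O$ hides factors polylogarithmic in $d$, $H$, $1/\eta$, $1/\delta$ and $\log(2N)$. Theorems 1 and 2 use a generative model.

**Theorem 1 (General model classes).** Let $\eta\in(0,1/4]$, $d_{\mathcal E}=\max\{1,\dim_{\mathcal E}(\mathcal F,\eta)\}$ and $N=\mathcal N(\mathcal F,\eta/(2H))$. Let Assumption 1 hold with $\zeta\le H\eta/2$. Then Algorithm 2 makes $\tilde O(H^2\log(2N)/\eta^2)$ calls, and with probability at least $1-\delta$ its output is
$$C\,H^3d_{\mathcal E}\,\eta\log(1/\eta)\text{-optimal}.$$

When $d_{\mathcal E}$ grows polylogarithmically in $1/\eta$, accuracy $\varepsilon$ therefore costs $\tilde O(d_{\mathcal E}^2H^8\log(2N)/\varepsilon^2)$ calls. For linear mixtures this is cubic in $d$. The adaptive sampler removes one power.

**Theorem 2 (Linear mixture classes).** Let $\mathcal P$ be a linear mixture class of dimension $d$, and let $0<\varepsilon\le H$.

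(a) If Assumption 1 holds with $\zeta\le\varepsilon/(112H^2\sqrt d)$, then Algorithm 2 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$, using
$$\tilde O\big(d^2H^8/\varepsilon^2\big)\ \text{calls}.$$

(b) Suppose one model satisfies Assumption 1 for all policies, with $\zeta\le\varepsilon/(116H\sqrt d)$. Then $\tilde O(d^2H^5/\varepsilon^2)$ calls suffice to find, with probability at least $1-\delta$, a model $\hat P\in\mathcal P$ with $\max_\pi\|Q^\pi_{\hat P}-Q^\pi\|_\infty\le\varepsilon$.

Part (b) says that if the class contains a properly value-equivalent model, an approximate one can be learned from returns alone. In both parts, misspecification is amplified by $\sqrt d$ times a polynomial in $H$. Up to logarithms, the factor $\sqrt d$ is unavoidable for sample-efficient learning already in linear bandits (Du et al., 2020; Lattimore et al., 2020).

**Theorem 3 (Lower bounds).** Let $d\ge2$ and $H\ge4$.

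(a) Let $0<\varepsilon\le(H-1)/16$. There is a linear mixture class of dimension $d$ for which finding an $\varepsilon$-optimal policy with probability $3/4$ takes $\Omega(d^2H^2/\varepsilon^2)$ calls to a generative model, even when $P^\star\in\mathcal P$.

(b) Let $\ell=\min\{d-1,\lfloor(H-1)/3\rfloor\}$. There are a linear mixture class of dimension at most $d$ and a family of two-action MDPs, each properly value-equivalent to a model of the class, with the following property. With local access, finding an $H/5$-optimal policy with probability $1/2$ on every member takes at least $2^{\ell-1}-1$ calls. For $K\le2^{\ell-1}$ episodes, every online algorithm has expected regret at least $KH/8$ on some member.

Part (a) uses the standard hypercube instance, and is included to show that Theorem 2(a) is tight in $d$ and $\varepsilon$. Part (b) shows that no online algorithm can extend the guarantee of UCRL-VTR to Assumption 1. A model can reach the right values through states that the real process never visits, and the learner must be able to check it there.

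## 5 Related Work

Value-aware model losses were proposed by Farahmand et al. (2017). Ayoub et al. (2020) proved regret bounds for VTR with a correct model class. Zhou et al. (2021) and Zhou and Gu (2022) obtained nearly minimax rates for linear mixtures under the same assumption. These results are online and have much better dependence on $H$ than ours.

Grimm et al. (2020, 2021) defined value equivalence and its proper form, and showed that a properly value-equivalent model suffices for planning. Arumugam and Van Roy (2022) bound the Bayesian regret of an agent that compresses a correctly specified posterior into a value-equivalent surrogate. We know of no earlier polynomial sample bound, independent of the state space, for a general linear mixture or bounded-Eluder class that is only assumed to contain a properly value-equivalent model.

The closest algorithm is that of Lattimore et al. (2020), who combine optimal design, rollouts and policy iteration when all action values are linear in known features. In our problem the features depend on the unknown value function. Their setting is also learnable online (Weisz et al., 2023), as are correct linear mixtures. Theorem 3(b) shows that Assumption 1, which contains both, is not. If only the optimal values are required to be right, the problem contains linear $Q^*$-realizability, which is exponentially hard even with a simulator (Weisz et al., 2021).

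Decision-estimation coefficients (Foster et al., 2021) have been extended to partially specified models by Chen and Rakhlin (2025), Appel and Kosoy (2025), and Liu et al. (2025). Those frameworks reduce learning to bounding a coefficient for the class at hand. Inequality (1) is a structural bound of this kind, and we are not aware of an earlier one for Assumption 1.

Several of our tools are borrowed:

- Testing the majority prediction on a small certificate is due to Hegedűs (1995).
- Randomizing the precision of a test goes back to Levin (1987).
- The sampler combines importance-weighted exponential weights (Auer et al., 2002) with weights on a convex body (Cover, 1991). Ito et al. (2020) exploit log-concavity in a related way.
- Adaptive sampling also turns a product into a sum in collaborative learning (Blum et al., 2017).
- Algorithm 2 is policy search by dynamic programming (Bagnell et al., 2003).

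## 6 Conclusions

A model class can support efficient learning without describing the dynamics. It is enough that each policy's values are reproduced by some model, provided the learner can start rollouts from the states that the models propose. For linear mixtures, the sample complexity then has the same dependence on dimension and accuracy as with a correct model. With only local access, it is exponential.

We have not determined the optimal power of $H$, or whether the square of the Eluder dimension in Theorem 1 is necessary. We also do not know whether the $d^2$ rate can be attained in polynomial time.

## References

- Appel, A. and Kosoy, V. (2025). Regret bounds for robust online decision making. arXiv:2504.06820.
- Arumugam, D. and Van Roy, B. (2022). Deciding what to model: Value-equivalent sampling for reinforcement learning. *NeurIPS*.
- Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
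- Awerbuch, B. and Kleinberg, R. (2008). Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*
- Ayoub, A., Jia, Z., Szepesvári, Cs., Wang, M. and Yang, L. (2020). Model-based reinforcement learning with value-targeted regression. arXiv:2006.01107.
- Bagnell, J. A., Kakade, S., Ng, A. and Schneider, J. (2003). Policy search by dynamic programming. *NeurIPS*.
- Barlow, R., Marshall, A. and Proschan, F. (1963). Properties of probability distributions with monotone hazard rate. *Ann. Math. Statist.*
- Blum, A., Haghtalab, N., Procaccia, A. and Qiao, M. (2017). Collaborative PAC learning. *NeurIPS*.
- Chen, F. and Rakhlin, A. (2025). Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928.
- Cover, T. (1991). Universal portfolios. *Math. Finance*.
- Du, S., Kakade, S., Wang, R. and Yang, L. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.
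- Farahmand, A., Barreto, A. and Nikovski, D. (2017). Value-aware loss function for model-based reinforcement learning. *AISTATS*.
- Foster, D., Kakade, S., Qian, J. and Rakhlin, A. (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Grimm, C., Barreto, A., Singh, S. and Silver, D. (2020). The value equivalence principle for model-based reinforcement learning. *NeurIPS*.
- Grimm, C., Barreto, A., Farquhar, G., Silver, D. and Singh, S. (2021). Proper value equivalence. *NeurIPS*.
- Hegedűs, T. (1995). Generalized teaching dimensions and the query complexity of learning. *COLT*.
- Ito, S., Hirahara, S., Soma, T. and Yoshida, Y. (2020). Tight first- and second-order regret bounds for adversarial linear bandits. *NeurIPS*.
- Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*
- Lattimore, T., Szepesvári, Cs. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.
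- Levin, L. (1987). One way functions and pseudorandom generators. *Combinatorica*.
- Liu, H., Wei, C.-Y. and Zimmert, J. (2025). An improved model-free decision-estimation coefficient with applications in adversarial MDPs. arXiv:2510.08882.
- Russo, D. and Van Roy, B. (2013). Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*.
- Schrittwieser, J. et al. (2020). Mastering Atari, Go, chess and shogi by planning with a learned model. *Nature*.
- Weisz, G., Amortila, P. and Szepesvári, Cs. (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.
- Weisz, G., György, A. and Szepesvári, Cs. (2023). Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*.
- Zhou, D. and Gu, Q. (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. *NeurIPS*.
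- Zhou, D., Gu, Q. and Szepesvári, Cs. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

## A Proofs of Theorems 1 and 2

### A.1 Existence of designs

Fix $m$ and write $\Delta_P=f_P-m$. Subtracting $m$ from $f_P=\bar r+Pf_P$ gives
$$e_{P,m}=\Delta_P-P\Delta_P,\qquad\text{and hence}\qquad \Delta_P=\sum_{t=0}^{H-1}P^te_{P,m}, \tag{3}$$
because every point reaches $\bot$ within $H$ steps. Consequently
$$\|\Delta_P\|_\infty\le H\|e_{P,m}\|_\infty,\qquad e_{P,m}^2\le2\Delta_P^2+2(P\Delta_P)^2. \tag{4}$$
Note that $m$ need not be the value function of any model.

**Lemma 1.** For a linear mixture class, (2) is a design with $D=4dH^2$.

*Proof.* The Kiefer–Wolfowitz theorem states that a linear space of dimension at most $d$ of functions on a finite set admits a distribution $\mu$ with $\|e\|_\infty^2\le d\langle\mu,e^2\rangle$ for every $e$ in the space.

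Probability kernels have total mass one, so $\mathcal P$ lies in an affine space of dimension at most $d-1$. The map $P\mapsto e_{P,m}$ is affine, so the residuals span at most $d$ dimensions. By (4) and Jensen's inequality,
$$\|\Delta_P\|_\infty^2\le dH^2\langle\mu,e_{P,m}^2\rangle\le2dH^2\langle\mu,\Delta_P^2+P(\Delta_P^2)\rangle=4dH^2\langle\nu_P,\Delta_P^2\rangle.\qquad\square$$

**Lemma 2.** Every class has a design that does not depend on $P$, with $D=C\,d_{\mathcal E}^2L^2H^2$ and $L=1+\log_2(1/\eta)$.

*Proof.* Call $\sigma$ a *scale* if $\sigma=2^k\eta\le1$ for an integer $k\ge0$. There are at most $L$ scales. For a point $z$ and a function $u$ with values in $[-1,1]$, the number $(Pu)(z)$ is the prediction of $P$ at an input of $\mathcal F$ determined by $(z,u)$.

*Step 1: points that expose the residual.* Fix a scale $\sigma$. For as long as possible, choose a model $P^{(k)}\in\mathcal P$, with residual $e_k$, and a point $z_k$ such that
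$$|e_k(z_k)|>3\sigma,\qquad\sum_{j<k}e_k(z_j)^2\le\sigma^2.$$
Suppose $M$ choices have been made. For $k<M$, the function $e_k-e_M=(P^{(k)}-P^{(M)})m$ has Euclidean norm at most $2\sigma$ on $z_1,\dots,z_{k-1}$, and absolute value above $2\sigma$ at $z_k$. Thus $M-1\le d_{\mathcal E}$.

Let $\lambda$ be the sum, over all scales, of the unit masses at the chosen points. Its total mass is at most $2d_{\mathcal E}L$. Residuals are bounded by 2. So if $\|e_{P,m}\|_\infty>3\eta$, some scale has $3\sigma<\|e_{P,m}\|_\infty\le6\sigma$. The sequence at that scale could not be extended, so $\sum_je_{P,m}(z_j)^2>\sigma^2$. For every $P\in\mathcal P$, therefore,
$$\|e_{P,m}\|_\infty^2\le9\eta^2+36\langle\lambda,e_{P,m}^2\rangle. \tag{5}$$

*Step 2: models that expose the next step.* Fix a point $z$ and a scale $\sigma$. Choose a new sequence of models, and write $a_{jk}=(P^{(j)}\Delta_{P^{(k)}})(z)$. Continue for as long as it is possible to have
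$$|a_{kk}|>5\sigma,\qquad\sum_{j<k}a_{jk}^2\le\sigma^2.$$
Suppose $M$ models have been chosen. Call $j$ *light* if $\sum_{k>j}a_{jk}^2\le2\sigma^2$. The sum of $a_{jk}^2$ over all pairs $j<k$ is at most $M\sigma^2$, so at least $M/2$ indices are light.

Let $j_0$ be the smallest light index. List the inputs $(z,\Delta_{P^{(j)}})$ for the other light indices in *decreasing* order of $j$. On the predecessors of input $j$, the predictions of $P^{(j)}$ and $P^{(j_0)}$ have distance at most $2\sqrt2\sigma\le3\sigma$. At input $j$ they differ by more than $(5-\sqrt2)\sigma>3\sigma$. Hence $M/2-1\le d_{\mathcal E}$, and so $M\le4d_{\mathcal E}$.

Let $\kappa_z$ be the sum of the distributions $P^{(j)}(\cdot|z)$ over all scales and all $j$. Its mass is at most $4d_{\mathcal E}L$. The argument for (5), followed by Jensen's inequality, gives for every $P\in\mathcal P$
$$(P\Delta_P)(z)^2\le25\eta^2+100\langle\kappa_z,\Delta_P^2\rangle. \tag{6}$$

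*Step 3: combining the two.* Let $\xi=\lambda+\int\kappa_z\,\lambda(dz)$, a measure of mass at most $10d_{\mathcal E}^2L^2$. By (4), (5) and (6),
$$\|\Delta_P\|_\infty^2\le H^2\big[(9+3600\,d_{\mathcal E}L)\eta^2+7200\langle\xi,\Delta_P^2\rangle\big].$$
Normalizing $\xi$ gives the design. If $\xi=0$, any distribution will do. $\square$

### A.2 Alarms

Assume that some listed model $P_\circ$ satisfies $\|f_{P_\circ}-f\|_\infty\le\eta$, and put $\Delta_t=f_{P_\circ}-m_t$. We first analyze a run without the cap on rollouts. Let $\tau\le n$ be the number of rounds executed and $M=\sum_{t\le\tau}b_t$ the number of alarms.

**Lemma 3.**

(a) $M\le1+\log_2N$.

(b) Given the past and $y_t$, an alarm has probability at least $\Delta_t(y_t)^2-17\eta^2$.

(c) With probability at least $7/8$, the set $I$ never becomes empty.

*Proof.* (a) If $m_t(y_t)>g_t+\rho_t$, then every model whose value at $y_t$ is at least the median is removed. The other sign is symmetric. So each alarm removes at least half of $I$, and $I$ is nonempty before the last alarm.

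For (b) and (c), call round $t$ *accurate* if $|g_t-f(y_t)|\le\rho_t/2$. Given the past, $y_t$ and $\rho_t$, Hoeffding's inequality shows that this fails with probability at most $2e^{-\iota}=1/(8n)\le\eta^2$. Since $\eta\le\rho_t/2$, an accurate round has $|g_t-f_{P_\circ}(y_t)|\le\rho_t$. It therefore keeps $P_\circ$, and a union bound proves (c).

An accurate round also raises an alarm whenever $|\Delta_t(y_t)|>2\rho_t=\max\{\sqrt{U_t},4\eta\}$. This event has probability at least $\Delta_t(y_t)^2-16\eta^2$, which proves (b). $\square$

### A.3 The sampler

**Lemma 4.** On every sample path, $\sum_{t\le\tau}b_tX_t(P_\circ)\le3(M+d_0)$.

*Proof.* For the general design $X_t\equiv1$, and the claim is immediate. For the design (2) we use two classical facts. Affine images of log-concave distributions are log-concave. A nonnegative log-concave random variable satisfies $\mathbb EX^k\le k!\,(\mathbb EX)^k$ for all integers $k\ge1$ (Barlow et al., 1963).

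Each $X_t$ is affine and nonnegative on $\mathcal K$. Thus each $w_t$ is log-concave, and $X_t$ has mean $X_t(\bar P_t)=1$ under $w_t$. It follows that
$$\int e^{X_t/2}\,dw_t\le\sum_{k\ge0}2^{-k}=2.$$
Let $G=\sum_{t\le\tau}b_tX_t$. Multiplying the normalizing constants of the updates gives $\int e^{G/2}dw_1\le2^M$.

The set $\frac12P_\circ+\frac12\mathcal K\subseteq\mathcal K$ has $w_1$-measure at least $2^{-d}$. On this set $G\ge G(P_\circ)/2$, because $G$ is affine and nonnegative. Hence $2^{-d}e^{G(P_\circ)/4}\le2^M$, and so
$$G(P_\circ)\le4(M+d)\log2\le3(M+d).\qquad\square$$

### A.4 Accuracy of the evaluation routine

**Lemma 5.** With probability at least $1-\delta$, the evaluation routine returns $\hat f$ with $\|\hat f-f\|_\infty\le14\sqrt D\,\eta$. It uses $\tilde O((\log(2N)+d_0)/\eta^2)$ rollouts.

*Proof.* The measure $w_t$ has full support on $\mathcal K$, and $P\mapsto\nu_{t,P}(y)$ is affine and nonnegative. So $\nu_{t,\bar P_t}(y)=0$ implies $\nu_{t,P_\circ}(y)=0$, and importance weighting is unbiased.

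The event $\{t\le\tau\}$ is determined by the past. On this event, Lemma 3(b) and (1) give
$$\mathbb E[b_tX_t(P_\circ)\mid\text{past}]\ge\langle\nu_{t,P_\circ},\Delta_t^2\rangle-17\eta^2\ge\|\Delta_t\|_\infty^2/D-18\eta^2.$$
Sum over $t$, then use Lemmas 3(a) and 4 and the choice of $n$:
$$\mathbb E\sum_{t\le\tau}\|\Delta_t\|_\infty^2\le D\big[3(1+\log_2N+d_0)+18n\eta^2\big]\le19Dn\eta^2.$$
By Markov's inequality, the sum is at most $152Dn\eta^2$ with probability at least $7/8$. If, in addition, $I$ never becomes empty, then by convexity the output of the run is within $\sqrt{152D}\,\eta+\eta\le14\sqrt D\,\eta$ of $f$.

Next, $\mathbb E\rho_t^{-2}=4(1+\log(1/(16\eta^2)))$. A run thus uses at most $nc$ rollouts in expectation, and exceeds its cap with probability at most $1/16$. With Lemma 3(c), each capped run succeeds with probability at least $11/16$.

By Hoeffding's inequality, more than half of $k$ runs succeed except with probability $e^{-9k/128}$, which is at most $\delta$ for our $k$. In that case the pointwise median has the stated accuracy. $\square$

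### A.5 Completing the proofs

By (4) with $m=f_{P'}$, any two kernels satisfy
$$\|f_P-f_{P'}\|_\infty\le H\|(P-P')f_{P'}\|_\infty\le H\|P-P'\|.$$
So if $\zeta\le H\eta/2$, every policy has a listed model with $\|f_{P_\circ}-f\|_\infty\le\zeta/H+\eta/2\le\eta$.

Apply Lemma 5 to each of the $H$ evaluations in Algorithm 2, conditionally on the earlier ones. With probability at least $1-\delta$, all of them estimate action values to within $\varepsilon_0=14H\sqrt D\,\eta$.

The values $Q_h^\pi$ depend only on the stages of $\pi$ after $h$, and those stages are final when $\pi_h$ is chosen. The returned policy therefore satisfies $Q_h^\pi(s,\pi_h(s))\ge\max_aQ_h^\pi(s,a)-2\varepsilon_0$ for all $h$ and $s$. This implies
$$\|V_h^*-V_h^\pi\|_\infty\le2\varepsilon_0+\|V_{h+1}^*-V_{h+1}^\pi\|_\infty .$$
Hence $\pi$ is $28H^2\sqrt D\,\eta$-optimal. The number of calls is $\tilde O(H^2(\log(2N)+d_0)/\eta^2)$.

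*Theorem 1* now follows from Lemma 2.

*Theorem 2(a).* The class lies in the unit ball of a normed space of dimension at most $d$, so we may take $N\le(1+4H/\eta)^d$. Lemma 1 gives $\sqrt D=2H\sqrt d$. Choose $\eta=\varepsilon/(56H^3\sqrt d)$.

*Theorem 2(b).* Run the evaluation routine once, with $\Pi$ the set of all policies and $\eta=\varepsilon/(58H^2\sqrt d)$. Let $\hat P$ be the listed model that minimizes $\|f_P-\hat f\|_\infty$. Then
$$\|f_{\hat P}-f\|_\infty\le2\|\hat f-f\|_\infty+\eta\le29\sqrt D\,\eta=\varepsilon/H.$$
The number of calls is $\tilde O(Hd/\eta^2)=\tilde O(d^2H^5/\varepsilon^2)$. $\square$

## B Proof of Theorem 3

Both constructions are time-homogeneous and have absorbing states *good* and *bad*. The reward is 1 at *good* and 0 elsewhere.

**(a)** We adapt the hypercube instance used by Zhou et al. (2021). Let $k=d-1$, $\mathcal A=\{\pm1\}^k$ and $\gamma=4\varepsilon/(k(H-1))\le1/(4k)$. For a secret $\sigma\in\{\pm1\}^k$, action $a$ leads from $s_\circ$ to *good* with probability $\frac12+\gamma\langle a,\sigma\rangle\in[\frac14,\frac34]$, and to *bad* otherwise. Each coordinate in which $a$ differs from $\sigma$ costs $2\gamma(H-1)$ in value.

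Flipping one coordinate of $\sigma$ changes the law of a call by at most $(2\gamma)^2/(3/16)\le22\gamma^2$ in relative entropy. After at most $1/(176\gamma^2)$ calls, Pinsker's inequality bounds the total variation between the two experiments by $1/4$.

For uniform $\sigma$, the output action is therefore wrong in at least $3k/8$ coordinates on average. It is then wrong in more than $k/8$ coordinates with probability at least $2/7>1/4$. On that event the policy is not $\varepsilon$-optimal. So more than $1/(176\gamma^2)=\Omega(d^2H^2/\varepsilon^2)$ calls are needed.

**(b)** Let $\mathcal A=\{0,1\}$. The non-absorbing states are:

- the binary strings of length at most $\ell$, with $s_\circ$ the empty string;
- checking states $(u,i)$, for $u\in\{0,1\}^\ell$ and $i\in[\ell]$;
- waiting states $o_1,\dots,o_\ell$.

Identify $(u,\ell+1)$ and $o_{\ell+1}$ with *good*. Under every kernel, the action is appended to any string of length below $\ell$, and $o_i$ moves to $o_{i+1}$. Actions have no other effect.

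For $\theta\in[0,1]^\ell$, the model $P_\theta$ moves a full-length string $u$ to $(u,1)$. It moves $(u,i)$ to $(u,i+1)$ with probability $\theta_iu_i+(1-\theta_i)(1-u_i)$, and to *bad* otherwise. These kernels are affine in $\theta$, so they form a linear mixture class of dimension $\ell+1\le d$.

For a secret $u^\star\in\{0,1\}^\ell$, the true kernel agrees with $P_{u^\star}$ except at full-length strings. There it moves $u^\star$ to $o_1$ and every other string to *bad*.

Under both $P^\star$ and $P_{u^\star}$, a full-length string $u$ leads to *good* in exactly $\ell+1$ steps if $u=u^\star$, and never otherwise. The kernels agree everywhere else. They therefore have the same action values for every policy, state and stage.

The optimal value is $H-2\ell-1\ge H/4$, while a policy that builds any string other than $u^\star$ has value 0. Until a learner with local access makes a call at $u^\star$, it sees only strings and *bad*, and its observations do not depend on $u^\star$.

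For uniform $u^\star$, $q$ calls and one output policy thus find $u^\star$ with probability at most $(q+1)2^{-\ell}$. This proves the first claim. Likewise, $K\le2^{\ell-1}$ online episodes all miss $u^\star$ with probability at least $1/2$, which gives expected regret at least $KH/8$. $\square$

## C Proof of Proposition 1

By the argument in Appendix A.5, it suffices to estimate $f$ for a single policy to within $\varepsilon'=\varepsilon/(2H^2)$.

We use the following result of Awerbuch and Kleinberg (2008). In a compact set spanning at most $d$ dimensions, polynomially many linear optimizations find at most $d$ elements that express every element with coefficients in $[-2,2]$. Call such elements a *spanner*.

Let $B_1,\dots,B_d$ be a spanner of the polytope of all probability kernels in the given span, decreasing $d$ if necessary. Write the members of this polytope as $P_\theta=\sum_j\theta_jB_j$, so that $\|\theta\|_\infty\le2$. By assumption, $f=f_{P_{\theta^\circ}}$ for some $\theta^\circ$. Put $\gamma=\varepsilon'/(12d^2H)$, start from any member $P_\theta$, and repeat the following two steps.

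*Test.* Compute $m=f_{P_\theta}$ by dynamic programming. Let $\varphi(z)=((B_jm)(z))_{j\le d}$, so that $e_{P_{\theta^\circ},m}(z)=\langle\theta^\circ-\theta,\varphi(z)\rangle$. Find points $z_k$ whose vectors form a spanner of $\{\varphi(z)\}$. Let $\mathcal T$ consist of the point masses at the $z_k$ and the distributions $B_j(\cdot|z_k)$. By (3) and (4),
$$\|f-m\|_\infty\le2dH\max_k|e_{P_{\theta^\circ},m}(z_k)|\le6d^2H\max_{\mu\in\mathcal T}|\langle\mu,f-m\rangle|.$$
Estimate each $\langle\mu,f-m\rangle$ to within $\gamma/2$ by rollouts. If no estimate exceeds $3\gamma/2$ in absolute value, return $m$, whose error is then at most $\varepsilon'$. Otherwise we have a $\mu\in\mathcal T$ and a known sign $\sigma$ with $\sigma\langle\mu,m-f\rangle>\gamma$.

*Update.* Apply (3) to the model $P_\theta$ and the guess $f$. This gives
$$\langle\mu,m-f\rangle=\langle\theta-\theta^\circ,g\rangle,\qquad g_j=\sum_{t=0}^{H-1}\langle\mu,P_\theta^tB_jf\rangle .$$
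Each $g_j/H$ is the mean of a rollout whose starting point can be sampled from the known models. Obtain $\hat g\in[0,H]^d$ with $\|\hat g-g\|_\infty\le\gamma/(8d)$. Since $\|\theta-\theta^\circ\|_1\le4d$, we have $\sigma\langle\theta-\theta^\circ,\hat g\rangle\ge\gamma/2$.

Replace $\theta$ by the Euclidean projection of $\theta-\sigma\gamma\hat g/(2dH^2)$ onto the polytope. This decreases $\|\theta-\theta^\circ\|_2^2$ by at least $\gamma^2/(4dH^2)$.

Initially $\|\theta-\theta^\circ\|_2^2\le16d$. So if all estimates are accurate, there are at most $64d^2H^2/\gamma^2$ updates, and we cap the loop at that number. By Hoeffding's inequality and a union bound, polynomially many rollouts make all estimates accurate with probability at least $1-\delta/H$. $\square$
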